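# The Price of Out-of-Setting Generalization in Transformer-Based Auction Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The auction network CITransNet uses the same weights for every number of bidders and items, and it has been observed to keep low regret at sizes it was not trained on. We ask how much revenue this property costs at the training size, when the network may be arbitrarily wide and deep. For one item and conditionally independent values, we show that it costs nothing if and only if no value distribution needs ironing above its reserve price. Under a mild nondegeneracy condition, the loss with $n$ training bidders is already forced by markets of at most $(n+1)!$ bidders. For correlated values the loss is at most a constant factor: $3.15$ for any number of items with distinct contexts, $2$ for one item, and $3/2$ for one item and two bidders. The last factor is tight. Adding random, payoff-irrelevant tags to the bidder-contexts makes the loss arbitrarily small.

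## 1 Introduction

Since the work of Dütting et al. (2019), neural networks have become a standard tool for finding high-revenue auctions. Duan et al. (2022) introduced CITransNet, which reads public contexts together with the bids and whose parameters do not depend on the size of the auction. They trained it with three bidders and reported low regret with up to seven. They call this *out-of-setting generalization*.

Suppose a seller cares about revenue only at the training size, but wants the network to remain truthful if it is run at another size. Does she give up anything?

One might expect not, since a large network could simply refuse to sell at other sizes. However, attention and averaging cannot tell a market from several copies of it. A deviation in a large market can therefore constrain the outcome in a small one. We show that these constraints cost revenue, however large the network is.

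**Main Contributions.** We define $\mathrm{GEN}$ as the best revenue at the training size among networks whose regret is arbitrarily small at all sizes. We compare it with the optimal dominant-strategy revenue $\mathrm{OPT}$.

We first give two necessary conditions and one sufficient condition for an auction to generalize. Truthfulness in large markets rules out envy between bidders with the same context (Theorem 3.1). Truthfulness at finitely many sizes already forces nearly identical bidders to receive nearly equal utilities (Theorem 3.2). Conversely, an auction generalizes if it leaves no utility to a bidder who faces an exact twin (Theorem 3.4).

We then turn to revenue. For one item and conditionally independent values, we determine exactly when $\mathrm{GEN}=\mathrm{OPT}$ (Theorem 4.1). The gap persists with bounded test sizes and, for values on a fine grid, with the expected regret used in training (Theorem 4.2). Finally, we prove the constant-factor bounds (Theorem 4.3). We know of no earlier proof that size generalization must cost an auction network revenue.

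**Further Related Work.** Rahme et al. (2021) and Ivanov et al. (2022) study out-of-setting generalization experimentally. You et al. (2026) find that the usual estimator understates the regret of CITransNet. Levin et al. (2025) develop a general theory of size transfer based on compatibility with duplication and on continuity, and Yao, Levin and Díaz (2026) study universality across sizes. Our Lemma A.1 is an instance of that compatibility. Our concern is its conflict with incentives.

The link between incentives and envy in large economies goes back to Hammond (1979); see also Jackson and Kremer (2007) and Azevedo and Budish (2019). Theorem 3.1 applies this idea to a fixed network. Goldberg and Hartline (2003) show that truthful envy-free auctions for digital goods cannot be constant-competitive. Devanur, Hartline and Yan (2015) compare the envy-free and the truthful payments of ironed allocations. We impose both constraints on one mechanism and compare it with the Bayesian optimum.

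Our approximation bounds build on the lookahead auction of Ronen (2001), the Best-Guess reduction of Yao (2015), and price scaling as in Chawla, Teng and Tzamos (2019). Yao's reduction gives a factor of $9$ for independent items.

**Organization.** Section 2 sets up the problem. Section 3 relates incentives at different sizes, Section 4 gives the revenue results, and Section 5 concludes. All proofs are in the appendices.

## 2 Contextual Auction Design across Sizes

### 2.1 Contextual Auction

There are $n\ge2$ additive bidders and $m$ items. Bidder $i$ has a public context $x_i\in\mathcal X$ and private values $v_i\in[0,1]^m$. Item $j$ has a public context $y_j\in\mathcal Y$. Both $\mathcal X$ and $\mathcal Y$ are finite. We often omit contexts from the notation.

**Definition 2.1 (Mechanism).** A mechanism is a measurable map from bids and contexts to outcomes $(g_i,p_i)_{i\le n}$, with $g_i\in[0,1]^m$, $\sum_i g_{ij}\le1$ and $0\le p_i\le g_i\cdot b_i$. It is *symmetric* if permuting the bidders, together with their contexts, permutes the outcomes.

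**Definition 2.2 (Regret).** Let $u_i(v)=v_i\cdot g_i(v)-p_i(v)$ and

$$rgt_i(v)=\sup_{b_i\in[0,1]^m}\big[v_i\cdot g_i(b_i,v_{-i})-p_i(b_i,v_{-i})\big]-u_i(v).$$

A mechanism is dominant strategy incentive compatible (DSIC) if all regrets vanish.

A *prior* $\mathcal D$ is a distribution of $(v,x,y)$ that is invariant under permutations of the bidders, and under which $v$ has a density given $(x,y)$. Values may be correlated. We write $\mathrm{OPT}(\mathcal D)$ for the supremum of expected revenue over DSIC mechanisms. By averaging over permutations, symmetric mechanisms suffice.

A prior has *labelled items* if $y_1<\dots<y_m$ almost surely, for a fixed order on $\mathcal Y$. This is automatic when $m=1$.

### 2.2 Model Architecture

We use the architecture in Section 3 and Appendix A of Duan et al. (2022), with arbitrary widths and depth. A *cell map* is a ReLU network with one hidden layer, applied separately to each bidder–item pair.

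The input layer applies a cell map to $b_{ij}$ and embeddings of $x_i,y_j$, and keeps a copy of $b_{ij}$. Each interaction layer concatenates three vectors at every pair: the output of a transformer on its row, the output of a transformer on its column, and the mean of all features. It then applies a cell map. Here a transformer is softmax self-attention followed by a token-wise network.

The last layer produces logits $F^h,F^q,F^p$. With $k$ bidders and $\ell$ items, the outcome is

$$g_{ij}=\mathrm{Sigmoid}(F^q_{ij})\frac{e^{F^h_{ij}}}{\sum_{l\le k}e^{F^h_{lj}}},\qquad p_i=\mathrm{Sigmoid}\Big(\frac1\ell\sum_jF^p_{ij}\Big)\,g_i\cdot b_i .$$

**Definition 2.3 (Replication invariance).** A family of symmetric mechanisms, one for each number of bidders, is *replication-invariant* if replacing every bidder by $k$ copies gives each copy $1/k$ of her allocation and payment.

Every CITransNet is replication-invariant (Lemma A.1).

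### 2.3 Generalizable Revenue

For weights $w$, let $R_{k,\ell}(w)$ be the supremum of $\frac1\ell\sum_{i\le k}rgt_i$ over all values and contexts with $k$ bidders and $\ell$ items. Let $R(w)=\sup_{k,\ell\ge1}R_{k,\ell}(w)$.

**Definition 2.4 (Generalizable revenue).**

$$\mathrm{GEN}(\mathcal D)=\lim_{\epsilon\downarrow0}\ \sup\{rev_{\mathcal D}(w):R(w)\le\epsilon\}.$$

Revenue is measured only at the size of $\mathcal D$. Our upper bounds on $\mathrm{GEN}$ use only $\ell=m$ and $k\ge n$. They also hold if residual connections or layer normalization are added.

**Remark 2.5.** We sum regret over bidders, as the optimization problem of Duan et al. does. Their experiments report the average over bidders, which says little in large markets. Indeed, the logits of a fixed network are bounded uniformly in the size, so every allocation is $O(1/k)$. For a fixed number of items, the average regret then tends to zero whatever the weights.

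## 3 Incentives across Sizes

### 3.1 Necessary Conditions

Let $envy_i(v)=\max_{l:\,x_l=x_i}[v_i\cdot g_l(v)-p_l(v)]-u_i(v)$.

**Theorem 3.1.** *For every CITransNet $w$ and every profile with $n$ bidders and $m$ items,*

$$\sum_i envy_i(v)\le m\,\liminf_{k\to\infty}R_{kn,m}(w).$$

The market size needed in Theorem 3.1 depends on the weights. The next condition has no such dependence, and it does not use continuity.

**Theorem 3.2.** *Consider a replication-invariant family for $m$ items. Suppose that every regret is at most $\epsilon$ in all markets with $k$ bidders, for $n<k\le(n+1)!$. Then at every profile of $n$ bidders with a common context, and for all $i,l$,*

$$|u_i(v)-u_l(v)|\le2^{n+1}(n+1)!\,(\Delta+\epsilon),\qquad \Delta=\max_{i',l'}\|v_{i'}-v_{l'}\|_1 .$$

*For $n=2$ it suffices to consider $k\in\{3,6\}$.*

The proof joins any two bidders by a chain of deviations and changes of scale. Its recursive step replaces one bidder by a scaled-down copy of the rest of the market. Appendix A proves both theorems.

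### 3.2 A Sufficient Condition

**Definition 3.3 (No twin rent).** A mechanism has *no twin rent* if $u_i(v)=0$ whenever another bidder has the same context and the same values as $i$.

**Theorem 3.4.** *Fix $m$ and $N$. For $2\le n\le N$, let $M_n$ be a symmetric DSIC mechanism for $n$ bidders and $m$ items with no twin rent, and let $\mathcal D_n$ be a prior of that size with labelled items. For every $\epsilon>0$ there is a CITransNet $w$ with three interaction layers such that $R(w)\le\epsilon$ and*

$$rev_{\mathcal D_n}(w)\ge rev_{\mathcal D_n}(M_n)-\epsilon\qquad(2\le n\le N).$$

The network looks for $n-1$ clusters of bids, each holding a $1/n$ share of the market. It offers everyone else the menu that $M_n$ offers against those bids. A bidder can affect this offer only from inside a cluster, where the offer is nearly worthless to her. Appendix B gives the construction.

## 4 The Price of Generalization

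### 4.1 Single-item Contextual Auctions

In this subsection $m=1$. All contexts are independent with full support, and the $x_i$ are identically distributed. Given the contexts, the values $v_i\sim F_{x_i,y}$ are independent. Each $F=F_{x,y}$ has a continuous positive density $f$ on $[0,1]$. Let $\mathcal D_n$ be the resulting prior with $n$ bidders.

Let $\varphi(t)=t-(1-F(t))/f(t)$, and let $r$ be the largest maximizer of $t(1-F(t))$. We say that $F$ *needs ironing* if $\varphi$ is not nondecreasing on $[r,1]$.

**Theorem 4.1.**

*(a) If no $F_{x,y}$ needs ironing, then $\mathrm{GEN}(\mathcal D_n)=\mathrm{OPT}(\mathcal D_n)$ for every $n\ge2$. Moreover, for every $N$ and $\epsilon>0$, one network with $R(w)\le\epsilon$ is $\epsilon$-optimal for all $2\le n\le N$.*

*(b) If some $F_{x,y}$ needs ironing, then $\mathrm{GEN}(\mathcal D_n)<\mathrm{OPT}(\mathcal D_n)$ for every $n\ge2$.*

Ironing leaves positive utility to two tied bidders. We show that without envy, this utility cannot fall as their common value rises. In an optimal auction, however, it must fall to zero at the top of the support.

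Settings A and B of Duan et al. use log-concave densities, so they belong to case (a). Case (b) can arise when one context covers two populations. An example is a mixture of two narrow truncated normals with means $0.5,0.9$ and weights $0.7,0.3$.

**Theorem 4.2.** *Suppose that some $F_{x,y}$ needs ironing and that its $\varphi$ takes each value finitely often, as happens for an analytic density. For every $n\ge2$ there is $c>0$ with the following properties.*

*(a) Every replication-invariant family with $R_{k,1}\le c$ for $n\le k\le(n+1)!$ earns at most $\mathrm{OPT}(\mathcal D_n)-c$ with $n$ bidders.*

*(b) Round all values down to multiples of $1/K$, with $K$ sufficiently large. There is $\epsilon_K>0$ such that every replication-invariant family with $\mathbb E\sum_i rgt_i\le\epsilon_K$ at these sizes loses at least $c/2$ against the optimal $n$-bidder auction for the rounded values.*

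For $n=2$, the sizes $2$, $3$ and $6$ suffice. The thresholds may be very small, and we make no claim about the tolerances used in experiments. Appendix C proves both theorems.

### 4.2 General Priors

**Theorem 4.3.** *Let $\mathcal D$ be any prior with labelled items.*

*(a) $\mathrm{GEN}(\mathcal D)\ge\mathrm{OPT}(\mathcal D)/3.15$.*

*(b) If $m=1$, then $\mathrm{GEN}(\mathcal D)\ge\frac12\mathrm{OPT}(\mathcal D)$.*

*(c) If $m=1$ and $n=2$, then $\mathrm{GEN}(\mathcal D)\ge\frac23\mathrm{OPT}(\mathcal D)$. No larger constant holds for all such priors.*

*(d) $\mathrm{GEN}(\mathcal D)\ge\mathrm{OPT}(\mathcal D)-m\Pr[\text{two bidders share a context}]$.*

The proof is in Appendix D. The tight example in (c) has correlated values.

**Remark 4.4 (Uninformative contexts help).** Append to each bidder-context an independent uniform tag from $\{1,\dots,K\}$. By (d), the loss is then at most $mn^2/K$. In the setting of Theorem 4.1(b), tags with large $K$ therefore strictly increase generalizable revenue, although they reveal nothing about values.

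## 5 Conclusion

Truthfulness at unseen sizes restricts the auction that a size-independent transformer can run at its training size. For one item and conditionally independent values, the restriction costs revenue exactly when ironing is needed. Random tags make the cost vanish. Giving the network the number of bidders as an input also escapes our impossibility results, since it breaks replication invariance.

We have not characterized all auctions that generalize. Our conditions place them between those with no twin rent and those with no envy within a context. The best constants in Theorem 4.3(a) and (b), and the largest loss for independent values, also remain open.

## Appendix A: Proofs of Theorems 3.1 and 3.2

### A.1 Replication

**Lemma A.1.** *Fix a CITransNet, the item-contexts, and rows $(v_i,x_i)$ for $i\le n$. Suppose that row $i$ occurs $k_i\ge1$ times, and put $K=\sum_ik_i$ and $\pi_i=k_i/K$. Then each copy of row $i$ receives the outcome $O_i(\pi)/K$, where $O_i$ is continuous on the open simplex and does not depend on $K$.*

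*Proof.* We show by induction over layers that all copies of a row have the same features, and that these are continuous functions of $\pi$ alone. Cell maps and row transformers preserve this property. The global mean is a $\pi$-weighted average. A column attention head with scores $s_{il}$ and values $V_l$ returns $\sum_l\pi_le^{s_{il}}V_l/\sum_l\pi_le^{s_{il}}$. This completes the induction. The output softmax equals $K^{-1}e^{F^h_{ij}}/\sum_l\pi_le^{F^h_{lj}}$, and the payment inherits the factor $K^{-1}$. ∎

### A.2 Proof of Theorem 3.1

Make $k\ge2$ copies of every bidder, and let $l$ attain the maximum in $envy_i(v)$. If one copy of $i$ reports $v_l$, her row becomes row $l$, and $\pi$ moves by $O(1/k)$ from the uniform vector. By Lemma A.1 she receives $k^{-1}\big((g_l(v),p_l(v))+o(1)\big)$. Her regret is therefore at least $k^{-1}(envy_i(v)-o(1))$. Summing over all $kn$ bidders proves the theorem. ∎

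### A.3 Proof of Theorem 3.2

All bidders below have the common context and values in $\{v_1,\dots,v_n\}$. We identify a multiset $\sigma$ with its counting measure and write $\mu_\sigma=\sigma/|\sigma|$.

A *node* is a pair $(t,\mu)$, where $\mu$ is a probability measure with rational weights and $t$ is in its support. Let $U(t,\mu)$ be $k$ times the utility of type $t$ in a $k$-bidder market with empirical measure $\mu$. By symmetry and replication invariance, this does not depend on the choice of market.

Call two nodes *$k$-adjacent* if they have the form $(t,(\rho+\delta_t)/k)$ and $(t',(\rho+\delta_{t'})/k)$ for a multiset $\rho$ of size $k-1$. Against $\rho$, each of $t,t'$ can report the other. So if regret is at most $\epsilon$ at size $k$, the values of $U$ at $k$-adjacent nodes differ by at most $k(\Delta+\epsilon)$.

For a nonempty multiset $\sigma$, define

$$L_\sigma(t,\mu)=\Big(t,\ \frac{\sigma+\mu}{|\sigma|+1}\Big).$$

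This map has two properties.

- It fixes each node $(t,\mu_\sigma)$.
- It sends $k$-adjacent nodes to $(|\sigma|+1)k$-adjacent nodes, with $k\sigma+\rho$ in place of $\rho$.

Put $z=v_1$.

*Claim.* If $|\tau|=d$ and $t\in\tau$, then $(t,\mu_\tau)$ is joined to $(z,\delta_z)$ by a path of at most $2^d-1$ adjacencies, all of sizes dividing $d!$.

For $d=1$, the two nodes are $1$-adjacent. For $d>1$, write $\tau=\sigma+\delta_t$ and pick $s\in\sigma$. Induction gives a path $P$ from $(s,\mu_\sigma)$ to $(z,\delta_z)$. Its image $L_\sigma P$ runs from the same node $(s,\mu_\sigma)$ to $(z,(\sigma+\delta_z)/d)$, which is $d$-adjacent to $(t,\mu_\tau)$. Take this adjacency, then $L_\sigma P$ backwards, then $P$. The length is at most $1+2(2^{d-1}-1)$, and all sizes divide $d\,(d-1)!$. This proves the claim.

Apply the claim to $\tau=v$ and $t=v_i$, and map the path by $L_v$. The result joins $(v_i,\mu_v)$ to $(z,(v+\delta_z)/(n+1))$, a node that does not depend on $i$. Its sizes have the form $(n+1)e$ with $e\mid n!$, so they lie between $n+1$ and $(n+1)!$. For $n=2$ they are $3$ and $6$. Adding the bounds along the paths for $i$ and $l$ proves the theorem, since $U(v_i,\mu_v)=nu_i(v)$. ∎

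## Appendix B: Proof of Theorem 3.4

We build a mechanism for all numbers of bidders, extend it to all sets of items, and then realize it as a network.

### B.1 Basic Definitions

Fix the set $J\subseteq\mathcal Y$ of the $m$ item-contexts. A type is a point $\tau=(x,t)\in\mathcal X\times[0,1]^m$. Divide each copy of $[0,1]^m$ into congruent cubes of $\ell_1$-diameter at most $\delta$. In each cube $Q$, choose a representative $z_Q$ and strictly nested concentric cubes $Q^-\subset Q^+\subset Q$.

Choose two families of continuous functions from types to $[0,1]$.

- The function $\psi_Q$ equals $1$ on $Q^-$ and $0$ outside $Q^+$.
- The functions $\lambda_Q$ sum to $1$. Each equals $1$ on $Q^+$, and is positive only at types that have the context of $Q$ and lie within $2\delta$ of $z_Q$.

Let $c$ be a set of $n-1$ cubes, where $2\le n\le N$. Let $u_c(\tau)$ be the utility of $\tau$ in $M_n$ against the representatives of $c$. For $Q\notin c$, let $o_{c,Q}$ be the outcome of $z_Q$ against these representatives, with its payment $p$ reduced to $(p-2\delta)^+$. Put

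$$o_c(\tau)=\sum_{Q\notin c}\lambda_Q(\tau)\,o_{c,Q}.$$

Because of the reduction, $o_c(\tau)$ gives $\tau$ nonnegative utility.

Fix $0<\gamma\le1/(12N^2)$, and let $\theta=1/(1+2N^3\gamma)$. For a vector $a$ indexed by cubes, define

$$\omega_c(a)=\prod_{Q\in c}\Big(1-\frac1\gamma\Big|a_Q-\frac1{|c|+1}\Big|\Big)^+.$$

In a market with $k$ bidders, set $a_Q=\frac1k\sum_i\psi_Q(\tau_i)$ and give bidder $i$ the outcome

$$\frac\theta k\sum_{1\le|c|<N}(|c|+1)\,\omega_c(a)\,o_c(\tau_i).\tag{1}$$

### B.2 Any Number of Bidders

**Lemma B.1.** *Mechanism (1) is feasible, and its total regret is at most $6N^2\delta$ for every $k$. Its parameters can be chosen, with $\delta$ arbitrarily small, so that it loses arbitrarily little revenue against each $M_n$ under $\mathcal D_n$.*

*Proof.* **Active sets.** Let $a\ge0$ with $\sum_Qa_Q\le1$, and call $c$ active if $\omega_c(a)>0$. Active sets of different sizes $n-1$ and $n'-1$ would be disjoint, since $|1/n-1/n'|>2\gamma$. Their total mass would exceed $\frac12+\frac23-2N\gamma>1$, which is impossible.

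Hence all active sets have the same size $n-1$ and lie in $A=\{Q:|a_Q-1/n|<\gamma\}$. Also $|A|\le n$, because $(n+1)(1/n-\gamma)>1$. So at most $N$ sets are active.

**Feasibility.** Fix an item and omit the factor $\theta$. If no set is active, nothing is allocated. Otherwise each $Q^+$ with $Q\in A$ contains at least a $1/n-\gamma$ fraction of the bidders.

If $|A|=n-1$, only bidders outside these sets are served. Their fraction is at most $1/n+n\gamma$, so the total allocation is at most $1+n^2\gamma$.

If $|A|=n$, a bidder in $Q^+$ with $Q\in A$ is served only through $c=A\setminus\{Q\}$. She receives at most $n/k$ times the allocation of $z_Q$ at the profile $(z_{Q'})_{Q'\in A}$. Each $Q^+$ holds a fraction at most $1/n+n\gamma$. By feasibility of $M_n$, these bidders receive at most $1+n^2\gamma$ in total. The remaining fraction is at most $n\gamma$ and receives at most $n^3\gamma$.

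In both cases the total is at most $1/\theta$.

**Regret.** Fix a true type $\tau$ and a set $c$. Since $M_n$ is DSIC, $u_c$ is $1$-Lipschitz in the values. For the same reason, $o_c(\tau')$ is worth at most $u_c(\tau)+2\delta$ to $\tau$, for every report $\tau'$ with her context.

Now let $\lambda_Q(\tau)>0$. If $Q\notin c$, then $o_{c,Q}$ is worth at least $u_c(z_Q)-2\delta\ge u_c(\tau)-4\delta$ to $\tau$. If $Q\in c$, then $u_c(z_Q)=0$ because there is no twin rent, so $0\ge u_c(\tau)-2\delta$. Thus $o_c(\tau)$ is worth at least $u_c(\tau)-4\delta$, and misreporting gains at most $6\delta$ in $o_c$.

If $\psi_Q(\tau_i)>0$ for some $Q\in c$, then $\lambda_Q(\tau_i)=1$ and $o_c(\tau_i)=0$. Therefore, for every report $\tau_i$,

$$\omega_c(a)\,o_c(\tau_i)=\omega_c(a^{-i})\,o_c(\tau_i),\qquad a^{-i}_Q=\frac1k\sum_{l\ne i}\psi_Q(\tau_l).$$

The weights $\omega_c(a^{-i})$ do not depend on her report, and at most $N$ of them are nonzero. Her regret is thus at most $6N^2\delta/k$.

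**Revenue.** Suppose that $n$ bidders lie in the sets $Q^-$ of $n$ distinct cubes. Then (1) collects at least $\theta(\Pi-2N\delta)$, where $\Pi$ is the total payment of $M_n$ at their representatives.

Choose the representatives independently and uniformly in their cubes. As $\delta\to0$, the bidders lie in distinct cubes with probability tending to one. On that event, their representatives are uniform in the product of those cubes. Since $\mathcal D_n$ has a density, Lebesgue differentiation and dominated convergence show that $\Pi$ converges in mean to the total payment at the true profile.

There are finitely many $n$ and $J$. So for small $\delta$, one choice of representatives makes all these errors small. Finally, take each $Q^-$ close to $Q$ and take $\gamma$ small. ∎

### B.3 Any Set of Items

With $\ell$ items, let $f_y$ be the fraction that have context $y$, and let $s_{iy}=\frac1\ell\sum_{j:y_j=y}b_{ij}$. For each $m$-element set $J\subseteq\mathcal Y$, define

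$$\rho_J=\big(1-2m\|f-\mathbf 1_J/m\|_\infty\big)^+\cdot\min_{y\in J}f_y.$$

If $\rho_J>0$, then $J=\{y:f_y>1/(2m)\}$. So at most one $\rho_J$ is positive. If none is, sell nothing.

Otherwise run (1) for $J$ on the average bids $t_i=(s_{iy}/f_y)_{y\in J}$, obtaining outcomes $(\hat g_i,\hat p_i)$. Give bidder $i$ each item of context $y\in J$ with probability $\rho_J\hat g_{iy}/f_y$, and charge her $\ell\rho_J\hat p_i$.

This is feasible because $\rho_J\le f_y$. Each utility is $\ell\rho_J$ times the corresponding utility in (1), so $R_{k,\ell}\le6N^2\delta$. With $m$ labelled items, the mechanism coincides with (1).

### B.4 The Network

Write the mechanism of B.3 as $g_{ij}=G_{ij}/k$ and $p_i=\ell P_i/k$. Encode contexts as unit vectors, and let $r_i=(x_i,s_i,f)$. For every $J$, define $t_{iy}=\min\{1,s_{iy}/\max(f_y,1/(2m))\}$. This is continuous and agrees with B.3 when $\rho_J>0$.

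The statistics $a$, collected over all $J$, then have the form $\frac1k\sum_i\Psi(r_i)$ with $\Psi$ continuous. The quantity $G_{ij}$ is a bounded continuous function $G(r_i,y_j,a)$. Both $P_i$ and

$$B_i=\frac1\ell\sum_jG_{ij}b_{ij}=\sum_yG(r_i,y,a)\,s_{iy}$$

are continuous functions of $(r_i,a)$. Moreover $0\le P_i\le B_i$ and $\bar G_j:=\frac1k\sum_iG_{ij}\le1$.

For small $\eta>0$, choose logits with

$$F^h_{ij}=\ln(G_{ij}+\eta),\quad \mathrm{Sigmoid}(F^q_{ij})=\frac{\bar G_j+\eta}{1+2\eta},\quad \mathrm{Sigmoid}(F^p_{ij})=\frac{P_i+\eta}{B_i+2\eta}.$$

The output layer then gives $kg_{ij}=(G_{ij}+\eta)/(1+2\eta)$ and $kp_i/\ell=P_i+O(\eta)$, uniformly in $k$ and $\ell$.

To compute these logits, set all query and key matrices to zero, and let the value maps and token-wise networks be identities. Each transformer then averages its row or column. For the moment, allow arbitrary continuous cell maps. The input layer produces $(x_i,b_{ij}y_j,y_j)$, and the interaction layers act as follows.

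1. Row averages give $r_i$ and column averages give $y_j$. The cell map appends $\Psi(r_i)$.
2. Averages give $r_i$, $y_j$ and $a$. The cell map appends $G_{ij}$.
3. Averages give $r_i$, $y_j$, $a$ and $\bar G_j$. The cell map returns the logits.

Each cell map is continuous on a compact set that does not depend on $k,\ell$. Extend it continuously, and approximate it uniformly on a compact neighbourhood by a ReLU network with one hidden layer (Leshno et al., 1993). Averaging does not increase uniform errors. Hence the logits can be computed to any accuracy $\xi$ at all sizes simultaneously.

Such an error changes each allocation and payment by a factor between $e^{-4\xi}$ and $e^{4\xi}$. Thus $kg_{ij}$ and $kp_i/\ell$ approximate $G_{ij}$ and $P_i$ uniformly. The changes in $R$ and in each revenue can therefore be made arbitrarily small, and Lemma B.1 completes the proof. ∎

## Appendix C: Proofs of Theorems 4.1 and 4.2

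### C.1 Basic Definitions

For a distribution $F$ as in Section 4.1, let $H(q)=qF^{-1}(1-q)$, and let $\bar H$ be its least concave majorant. Then $\varphi(t)=H'(1-F(t))$. The ironed virtual value $\bar\varphi(t)=\bar H'(1-F(t))$ is continuous and nondecreasing. An *ironing interval* is a maximal open interval of values on which $\bar H(1-F(t))>H(1-F(t))$. The function $\bar\varphi$ is constant on it.

We use the theorem of Myerson (1981) in the following form. Suppose that each $g_i$ is nondecreasing in $v_i$ and that $u_i(v)=\int_0^{v_i}g_i(s,v_{-i})\,ds$, almost everywhere. For each context profile, revenue is then at most $\mathbb E\max_i\bar\varphi_i(v_i)^+$, which is the optimum. Equality holds if and only if, almost everywhere:

- **(M1)** The item goes only to bidders whose $\bar\varphi_i(v_i)$ is largest and nonnegative. It is fully allocated when that largest value is positive.
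- **(M2)** Each $g_i(\cdot,v_{-i})$ is constant on every ironing interval.

Since $1-F(r)$ is the smallest maximizer of both $H$ and $\bar H$, we have $\bar\varphi>0$ above $r$ and $\bar\varphi\le0$ below $r$. Moreover, $F$ needs ironing exactly when it has an ironing interval above $r$.

Finally, $H(q)<q$ for $q>0$, and $H(q)/q\to1$ as $q\to0$. The same then holds for $\bar H$. Therefore

$$\bar\varphi(t)<1\ \text{ for }t<1,\qquad\bar\varphi(t)\to1\ \text{ as }t\to1.\tag{2}$$

In particular, every ironing interval ends below $1$.

### C.2 Important Lemmas

**Lemma C.1.** *Consider a sequence of symmetric mechanisms for $n$ bidders and one item, whose worst-case regrets tend to zero. A subsequence converges weak-star in $L^\infty$, and its revenues converge under every prior. Almost everywhere, the limit is feasible and symmetric, $g_i$ is nondecreasing in $v_i$, and $u_i(v)=\int_0^{v_i}g_i(s,v_{-i})\,ds$.*

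*Proof.* There are finitely many context profiles, so weak-star compactness gives the subsequence. Revenues converge because priors have densities. Linear inequalities with bounded coefficients and vanishing slack pass to the limit almost everywhere, by integration against nonnegative functions. This gives feasibility, symmetry and $0\le u_i\le v_ig_i$.

It also gives, for almost every $v_{-i}$, the inequality $u_i(s')\ge u_i(s)+(s'-s)g_i(s)$ for almost all $(s,s')$. Restricting to Lebesgue points of $u_i$ makes it valid for all pairs in a set of full measure. On that set, $u_i$ agrees with a convex function having subgradient $g_i$. The integral formula follows from $0\le u_i(s)\le s$. ∎

The inequalities of Theorems 3.1 and 3.2 pass to the limit in the same way. In particular, when $m=1$, $\mathrm{GEN}$ is the revenue of a limit that has no envy within a context, almost everywhere.

**Lemma C.2 (Twin rent cannot fall).** *Let $g:[0,1]^2\to[0,1]$ be measurable and nondecreasing in its first argument. Put $u(s,t)=\int_0^sg(s',t)\,ds'$ and $p(s,t)=sg(s,t)-u(s,t)$. Suppose that the lower bidder has no envy:*

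$$u(s,t)\ge u(t,s)-(t-s)g(t,s)\quad\text{for almost all }s<t.$$

*Let $W(t)=u(t,t)$ and $\bar p(t)=tg(t-,t)-W(t)$. Then $W$ agrees almost everywhere with a nondecreasing function, $p(s,t)\le\bar p(t)$ for $s<t$, and*

$$\int_0^1\frac{\bar p(t)}{t^2}\,dt\le1.$$

*Proof.* Monotonicity gives $W(t)-u(s,t)\ge(t-s)g(s,t)$ and $u(t,s)-W(s)\ge(t-s)g(s+,s)$. Add these to the no-envy inequality. For almost every $h>0$ and almost every $s$, we obtain

$$\frac{W(s+h)-W(s)}h\ge g(s,s+h)-\big[g(s+h,s)-g(s+,s)\big].$$

Integrate against a smooth nonnegative function compactly supported in $(0,1)$, and let $h\downarrow0$ through such values. The bracket tends to zero pointwise and is bounded. In the first term on the right, substitute $t=s+h$ and use $g(t-h,t)\to g(t-,t)$. This gives $W'\ge g(t-,t)\ge0$ as distributions, so $W$ is nondecreasing.

It follows that $(W/t)'\ge\bar p(t)/t^2\ge0$. Since $0\le W(t)/t\le1$, the integral is at most $1$. Finally, $p(\cdot,t)$ is nondecreasing and has left limit $\bar p(t)$ at $t$. ∎

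### C.3 Proof of Theorem 4.1

Lemma C.1 and Myerson's theorem give $\mathrm{GEN}\le\mathrm{OPT}$.

**(a)** Consider the bidders with $v_i>r_{x_i,y}$. Sell to the one whose pair $(\varphi_{x_i,y}(v_i),v_i)$ is strictly largest in lexicographic order, if there is one, and charge her threshold bid. This auction is symmetric and monotone, hence DSIC. It satisfies (M1) and (M2), so it is optimal. A bidder with a twin never wins, so Theorem 3.4 applies.

**(b)** Suppose that $\mathrm{GEN}=\mathrm{OPT}$. Then there is an optimal limit mechanism with no envy within a context. It is optimal on every context profile. Consider the profile where all bidders have context $x$ and the item has context $y$, with $F_{x,y}$ needing ironing. Let $(a,b)$ be an ironing interval above $r$.

Fix $(v_3,\dots,v_n)\in[0,r)^{n-2}$ outside the exceptional null set, and put $g(s,t)=g_1(s,t,v_3,\dots,v_n)$. After a change on a null set, Lemma C.2 applies to $g$.

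On $(a,b)^2$, condition (M2) gives $g(s,t)=\chi(t)$ for some function $\chi$. Condition (M1) and symmetry give $\chi(t)+\chi(s)=1$ almost everywhere, so $\chi=\frac12$. Thus $W(t)\ge(t-a)/2$ for almost every $t\in(a,b)$. By Lemma C.2,

$$W(t)\ge(b-a)/2\quad\text{for almost every }t\in(b,1).$$

Let $d=(b-a)/4$. By (2), $\bar\varphi(t)>\bar\varphi(1-d)$ for all $t$ close to $1$. For almost all such $t$, condition (M1) gives $g(s,t)=0$ for $s<1-d$. Then $W(t)\le d$, a contradiction. ∎

### C.4 Proof of Theorem 4.2

**(a)** Suppose that no such $c$ exists. Lemma C.1 and Theorem 3.2 then give an optimal limit mechanism with $|u_1-u_2|\le C\Delta$ almost everywhere on profiles with a common context. Here $C=2^{n+1}(n+1)!$. Fix the contexts so that every bidder has the distribution in the hypothesis.

Let $\lambda>0$ be the value of $\bar\varphi$ on an ironing interval above $r$. Let $b<1$ be the largest point with $\bar\varphi(b)=\lambda$. The curves $H$ and $\bar H$ touch at the quantile of $b$. At every contact point in $\{\bar\varphi=\lambda\}$ they are tangent, so $\varphi=\lambda$ there. There are finitely many such points. Hence some ironing interval has the form $(a,b)$.

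By (M2), $g_1(\cdot,v_{-1})$ equals a constant $\chi(v_{-1})$ on $(a,b)$. Fix $0<\delta<b-a$. The item is fully allocated on $(b-\delta,b)^n$, so by symmetry $\chi$ has Lebesgue average $1/n$ over $(b-\delta,b)^{n-1}$.

Now take $v_{-1}$ in that cube and $v_1\in(b,b+\delta)$. Bidder 1 has the strictly largest ironed virtual value, so $u_2=0$. On the other hand, $u_1\ge(b-a)\chi(v_{-1})$. Averaging gives $(b-a)/n\le2C\delta$, which fails for small $\delta$.

**(b)** At the sizes under consideration there are finitely many profiles of rounded values and contexts, and each has positive probability. So for small enough $\epsilon_K$, the total regret is at most $c/2$ at every such profile.

Extend the family to $[0,1]$ by rounding bids down, sending $1$ to $1-1/K$. The extension is replication-invariant, and its total regret is at most $c/2+(n+1)!/K\le c$ for large $K$. By (a), the revenue on rounded values is at most $\mathrm{OPT}(\mathcal D_n)-c$.

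It remains to check that rounding lowers the optimum by at most $1/K$, a fact also used by Devanur, Huang and Psomas (2016). For each bidder and grid point $z$, draw in advance a value from her distribution conditioned on $[z,z+1/K)$. Run a deterministic optimal auction on the values that correspond to the reports. The allocation is monotone, and the winner's least winning grid bid is at least her original threshold minus $1/K$. Charging this bid proves the fact. Taking $K\ge2/c$ finishes the proof. ∎

## Appendix D: Proof of Theorem 4.3

Let $Z$ be the supremum of revenue over symmetric DSIC mechanisms with no twin rent. Theorem 3.4 gives $\mathrm{GEN}\ge Z$.

Let $S$ be the expected sum, over items, of the second-highest value. Separate second-price auctions, with no sale at ties, show that $Z\ge S$. Fix a symmetric DSIC mechanism $M=(g,p)$.

### D.1 Lower Bounds

**(a)** Fix $i$, the contexts and $v_{-i}$. Let $C$ be the closure of the set of outcomes $(q,\pi)$ available to $i$. It contains an outcome with $\pi=0$. Put $\beta_j=\max_{l\ne i}v_{lj}$ and $e=(v_i-\beta)^+$. For $\alpha\in[\frac13,1]$, define

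$$V(\alpha)=\max_{(q,\pi)\in C}(q\cdot e-\alpha\pi),$$

and let $(q_\alpha,\pi_\alpha)$ be the lexicographically first maximizer.

Give $i$ item $j$ with probability $q_{\alpha,j}$ if $v_{ij}>\beta_j$, and with probability zero otherwise. Charge $\alpha\pi_\alpha$, plus $\beta_j$ per unit of item $j$ received. This is her best choice from the menu

$$\{(q',\ \alpha\pi+q'\cdot\beta):(q,\pi)\in C,\ 0\le q'\le q\},$$

so the mechanism is DSIC. Only strictly highest bidders receive items, so it is feasible. A bidder with a twin has $e=0$ and utility zero. Writing $\pi_{i,\alpha}$ for bidder $i$'s value of $\pi_\alpha$, we conclude that $\mathbb E\sum_i\pi_{i,\alpha}\le Z/\alpha$.

The function $V$ is convex and Lipschitz, with $V'=-\pi_\alpha$ almost everywhere. Also $V(\frac13)\ge g_i\cdot e-p_i/3$ and $V(1)\le g_i\cdot v_i-p_i$. Therefore

$$\int_{1/3}^1\pi_{i,\alpha}\,d\alpha=V(\tfrac13)-V(1)\ge\tfrac23p_i-g_i\cdot\min(v_i,\beta).$$

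Each $\min(v_{ij},\beta_j)$ is at most the second-highest value for item $j$. Summing over $i$ and taking expectations gives $Z\ln3\ge\frac23rev(M)-S$. Hence

$$rev(M)\le\tfrac32(1+\ln3)\,Z\le3.15\,Z.$$

**(b)** Serve only the strictly highest bidder $i$. Keep her allocation $g_i(v)$ and charge $p_i(v)+u_i(\beta,v_{-i})$, where $\beta=\max_{l\ne i}v_l$. This is her original menu with an entry fee, which she is willing to pay when $v_i>\beta$ and weakly prefers to decline otherwise. The mechanism is thus DSIC with no twin rent, so the highest bidder's expected payment in $M$ is at most $Z$. The other bidders together pay at most the second-highest value. Hence $rev(M)\le Z+S\le2Z$.

**(c)** When the two contexts differ, keep $M$, since there are no twins. When they agree, symmetry gives each bidder at most half of the item at a tie. By monotonicity, the lower bidder always receives at most half. Conditional on equal contexts, the argument for (b) then gives $rev(M)\le Z+S/2\le\frac32Z$. Combining the two cases proves the bound.

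**(d)** Run $M$ when all bidder-contexts are distinct, and sell nothing otherwise. This mechanism is DSIC because contexts are public, and it has no twin rent. Revenue at any profile is at most $m$, which gives the bound.

### D.2 Tightness in (c)

There is a single context. Fix $\eta\in(0,\frac14)$ and an integer $K\ge\eta^{-2}$. Draw a scale $L$ from $\{\eta^3,\eta^6,\dots,\eta^{3K}\}$ with probability $1/(TL)$, where $T$ is the normalizing constant. Then $\mathbb EL=K/T$.

Given $L$, draw two values independently:

- The low value $s$ is uniform on $[L,(1+\eta)L]$.
- With probability $1-\eta$, the high value $t$ is uniform on $[(1+\eta)L,(1+2\eta)L]$. Otherwise it is uniform on $[L/\eta,(1+\eta)L/\eta]$.

Assign the two values to the bidders in random order. The ranges for different scales are disjoint and lie in $[0,1]$.

*The optimum.* If a bidder's opponent bids in $[L,(1+2\eta)L]$ for some scale $L$, offer her half of the item for $L/2$, and the other half for a further $L/(2\eta)$. Otherwise offer her nothing.

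If both bids lie in the same such interval, each bidder takes half. If they lie in different ones, the lower bidder buys nothing. In all other cases at most one bidder has an offer. The mechanism is therefore feasible and DSIC, and

$$\mathrm{OPT}\ge\mathbb E\Big[(1-\eta)L+\eta\cdot\frac L{2\eta}\Big]=\Big(\frac32-\eta\Big)\mathbb EL.$$

*Generalizable revenue.* Take an envy-free limit mechanism with revenue $\mathrm{GEN}$, as after Lemma C.1.

Given $s$, the high bidder faces a monotone allocation rule with threshold payments, that is, a mixture of posted prices. No posted price earns more than $(1+2\eta)L$ from her.

The marginal density $h$ of $t$ satisfies $t^2h(t)\le4/(\eta T)$ on each of its ranges. By Lemma C.2, the low bidder's expected payment is at most

$$\int_0^1\bar p(t)h(t)\,dt\le\frac4{\eta T}=\frac{4\,\mathbb EL}{\eta K}\le4\eta\,\mathbb EL.$$

Thus $\mathrm{GEN}/\mathrm{OPT}\le(1+6\eta)/(\frac32-\eta)$, which tends to $\frac23$ as $\eta\to0$. ∎
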